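# A GENERIC SIGMOID FEEDBACK GROUP CANNOT BE ASSEMBLED FROM SMALLER LOOPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Atiya's general network is an acyclic arrangement of feedback groups, each with a unique equilibrium. We show that no fixed arrangement of smaller loops reproduces one group of $n\ge2$ logistic neurons with generic weights, even in a limit of its parameters. The competing network may have any size and depth, and may use semialgebraic operations and piecewise Pfaffian activations, which include the usual ones. Unless one of its loops contains at least $n$ transcendental units and feeds back at least $\lfloor n/2\rfloor$ real numbers, its $p$ parameters can fit at most $p$ randomly drawn examples to arbitrary accuracy. Both thresholds are exact for even $n$. We also show that a fixed three-neuron group with a linear threshold read-out classifies, for every $N$, a set of $2N$ planar patterns on which every feedforward sigmoid network with $p$ weights makes at least $N-p$ errors. These are high-precision statements: the tolerances and margins are positive but necessarily small, and we do not estimate them.

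## Introduction

Atiya [1], Almeida [2] and Pineda [3] showed how to train a network whose output is read at equilibrium, and the idea has returned in deep equilibrium models [4]. Atiya expected feedback to add computing power even when the equilibrium is unique. His evidence was a planar classification task on which three neurons with feedback matched five without. Because his condition for uniqueness is severe for a large group, he also proposed using several groups connected without loops. Two questions arise. How many weights can feedback save? And what is lost when a large loop is replaced by small ones?

We answer both questions for fitting to arbitrary accuracy. The saving is as large as it can be. On examples produced by a small group with generic weights, a feedforward network of any depth needs one parameter per example, as it would for arbitrary labels. The same holds for a cascade of loops that are too small. A loop can be too small in two ways: it may contain too few neurons, or it may feed back too few numbers, however large the network inside it. Thus stacks of equilibrium layers form a strict hierarchy in the dimension of their states. The bound on neurons also holds without genericity, in terms of the rank of the group's weight matrix, provided no neuron is constant or duplicated. In classification, small errors of fit turn into an error rate near one half on suitably chosen patterns.

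Earlier comparisons are of a different kind. Stacked equilibrium layers can be merged into one layer with a larger state [4]; we show that this cannot in general be reversed. The work [5] studies how the expressive power of an implicit model grows with the number of iterations, and [6] finds a regime in which equilibrium models are nearly equivalent to shallow networks. Depth separations such as [7] restrict the depth of the competitor. The uniqueness theorems [8]-[10] concern exact equality of feedforward sigmoid networks. Excluding exact equality would not suffice here, since the functions of a fixed architecture do not form a closed set [11]. We know of no earlier lower bound of the present kind for equilibrium networks, with depth and real weights unrestricted.

Several tools are borrowed. Lemma 1 adapts the method of Ax [12], using a lemma in the form given by Rosenlicht [13]. Excluding a function from a tower of differential fields with small steps goes back to Nishioka [14], and Freitag [15] used it to show that the modular $j$-function is not Pfaffian. Counting examples against parameters by dimension follows Sontag [16]. What we add is a count of the poles of a feedback group, an invariant that can be followed through the inside of a loop, and a proof that this structure survives limits of the weights.

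Two restrictions cannot be removed. Under Atiya's condition the fixed-point iteration converges geometrically, so the tolerance must shrink as the competitor grows. Also, some restriction on activations is needed, since with the unrestricted sine and the arcsine a network of fixed size approximates every continuous function [17].

## The Feedback Network

Let $f(s)=1/(1+e^{-s})$. The network to be imitated, called the *teacher*, has $n$ neurons, input $\mathbf x\in\mathbb R^d$ and output $F$, where

$$\mathbf u=\mathbf W\mathbf y+\mathbf V\mathbf x+\mathbf b,\qquad y_i=f(u_i),\qquad F(\mathbf x)=\mathbf c^T\mathbf y. \tag{1}$$

We assume throughout that (1) has exactly one solution for every $\mathbf x$, and that $\mathbf I-\mathbf W\,\mathrm{diag}(f'(u_i))$ is nonsingular there. By [1], both hold if $\sum w_{ij}^2<16$, or if this bound holds in each group of an acyclic arrangement. The solution is then analytic in $\mathbf x$.

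A list of real numbers is *generic* if the products of its sublists are linearly independent over $\mathbb Q$. Almost every list is generic, and so is a list of nonzero rational multiples of square roots of distinct primes. Matrices are called generic if their entries together form a generic list. The thresholds $\mathbf b$ are always arbitrary. We use the following consequence.

**(G)** Let $\mathbf M$ be an integer matrix with $j$ independent rows. If $\mathbf W$ is generic, any $j$ or fewer columns of $\mathbf{MW}$ are independent. If $\mathbf W,\mathbf c$ are generic and the row $\mathbf c^T$ is appended, any $j+1$ or fewer columns are independent.

Indeed, each maximal minor is a nonzero multilinear polynomial in the entries, with integer coefficients.

The word *definable* refers to the Pfaffian closure of the real field, which is o-minimal [18]. We use cell decomposition, definable choice and dimension as in [19]. The teacher is definable. The germs at $t=0^+$ of definable real functions form a real closed field $\mathcal H$, with derivation $\partial=d/dt$ and constants $\mathbb R$. A real closed subfield contains every element of $\mathcal H$ that is algebraic over it. We write td for transcendence degree. Ax's theorem [12] states that if $v_1,\dots,v_s\in\mathcal H$, $s\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then

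$$\mathrm{td}\big(\mathbb R(v_1,\dots,v_s,e^{v_1},\dots,e^{v_s})/\mathbb R\big)\ge s+1. \tag{2}$$

Let the input follow a nonconstant definable curve $\mathbf x(t)$. Then $u_i$, $y_i$ and $E_i=e^{u_i}=y_i/(1-y_i)$ belong to $\mathcal H$. Write $E^{\mathbf m}=\prod E_i^{m_i}$. For a field $L$ with $\mathbb R(\mathbf x)\subseteq L\subseteq\mathcal H$, put

$$r(L)=\mathrm{td}(L(\mathbf y)/L),\qquad \Lambda(L)=\{\mathbf m\in\mathbb Z^n:E^{\mathbf m}\in L\},\qquad j(L)=\operatorname{rank}\Lambda(L).$$

Let $L^\sharp$ be obtained from $L$ by adjoining $\mathbf m^T\mathbf u$ for all $\mathbf m\in\Lambda(L)$. By (1), $L^\sharp\subseteq L(\mathbf y)$. One may think of $L$ as what a competitor has computed so far, and of $r(L)$ as the number of teacher outputs still missing.

We say that a subfield $L$ of a differential field *depends on $e$ variables* if there is an $L$-vector space $\mathfrak L$ of derivations of $L$ with two properties. It has dimension at most $e$ and is closed under commutators. The restriction of $\partial$ to $L$ is a linear combination of its members, with coefficients in the large field. This abstracts the chain rule for functions of $e$ variables evaluated along a curve.

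*Lemma 1:* If $L$ is real closed and depends on $e$ variables, then

$$r(L^\sharp)\ge n-j(L)-e+1 .$$

If $e=1$, then $r(L)=n-j(L)$ and $L^\sharp=L$.

*Proof:* Let $\mathfrak D$ consist of the derivations of $\mathcal H$ whose restriction to $L$ is an $\mathcal H$-linear combination of members of $\mathfrak L$. This space is closed under commutators. It contains $\partial$ and every derivation that vanishes on $L$. Define a linear map $\omega:\mathfrak D\to\mathcal H^n$ by

$$\omega_i(\delta)=\frac{\delta E_i}{E_i}-\delta u_i .$$

Its value depends only on the restriction of $\delta$ to $L(\mathbf y)$. These restrictions form a space of dimension at most $e+r(L)$, and $\omega$ kills the nonzero restriction of $\partial$. So the image $U$ has dimension at most $e+r(L)-1$.

We have $\omega([\partial,\delta])=\partial\omega(\delta)-\delta\omega(\partial)=\partial\omega(\delta)$, so $U$ is stable under $\partial$. The derivative of a vector in the reduced echelon basis of $U$ vanishes at all pivots, and is therefore zero. Hence that basis is real. The real vectors orthogonal to $U$ thus form a space $A$ with $\dim A\ge n-e-r(L)+1$.

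We now use the following fact [12],[13]. Suppose that $\lambda_1,\dots,\lambda_s\in L$ are linearly independent over $\mathbb Q$, and that $\sum\lambda_i\,\delta z_i/z_i=\delta v$ for every derivation $\delta$ of $\mathcal H$ vanishing on $L$. Then $v$ and all $z_i$ are algebraic over $L$.

Write $\mathbf a\in A$ as $\sum\lambda_i\mathbf m_i$, with integer vectors $\mathbf m_i$ and real $\lambda_i$ independent over $\mathbb Q$. The fact gives $\mathbf m_i\in\Lambda(L)$ and $\mathbf a^T\mathbf u\in L$. So $A$ lies in the real span of $\Lambda(L)$, and $\mathrm{td}(L^\sharp/L)\le j(L)-\dim A$. Subtracting this from $r(L)$ gives the inequality.

For $e=1$ we get $n-j(L)\le r(L^\sharp)\le r(L)\le n-j(L)$. So $L^\sharp$ is algebraic over $L$, and hence equal to it. ∎

The next lemma gives a bound in the opposite direction.

*Lemma 2:* Suppose that $\mathbf m^T\mathbf u\ne0$ in $\mathcal H$ for every nonzero $\mathbf m\in\mathbb Z^n$. Suppose either that $\beta=0$ and $\mathbf W$ is generic, or that $\beta=1$, $\mathbf W,\mathbf c$ are generic and $\mathbf c^T\mathbf y$ is constant. Let $L\supseteq\mathbb R(\mathbf x)$ contain $\mathbf m^T\mathbf u$ for all $\mathbf m$ in a lattice of rank $j_1$, and $E^{\mathbf m}$ for all $\mathbf m$ in a lattice of rank $j_2$. Then

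$$r(L)\le\max(0,\;n-\beta-j_1-j_2).$$

*Proof:* Assume $r=r(L)\ge1$. Choose a transcendence basis consisting of $y_{i_0}$ and the $y_i$ with $i\in I$, where $|I|=r-1$. Then $L(\mathbf y)$ is a function field in one variable over $L'=L(y_i:i\in I)$. It has a valuation, trivial on $L'$, at which $y_{i_0}$ has a pole. Let $J$ be the set of all $i$ for which $y_i$ has a pole there. It is nonempty and disjoint from $I$.

Let the rows of $\mathbf M$ be a basis of the first lattice. Let $\mathbf A$ be $\mathbf{MW}$, with $\mathbf c^T$ appended if $\beta=1$. By (1), the entries of $\mathbf{Ay}$ lie in $L$. If the columns indexed by $J$ were independent, we could solve for the $y_i$, $i\in J$, in terms of elements without poles. So (G) gives $|J|\ge j_1+\beta+1$.

Suppose that $r>n-\beta-j_1-j_2$. Then fewer than $j_2$ indices lie outside $I\cup J$. The second lattice therefore contains some $\mathbf m\neq0$ supported in $I\cup J$, and $\prod_{i\in J}E_i^{m_i}$ lies in $L'$.

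At a pole of $y_i$, the element $E_i=y_i/(1-y_i)$ has residue $-1$. Since the valuation is trivial on $L'$, the product equals $\pm1$. It is positive, so $\sum_{i\in J}m_iu_i=0$, and $m_i=0$ for $i\in J$. Now $\prod_{i\in I}E_i^{m_i}\in L$, which contradicts the algebraic independence of the $y_i$, $i\in I$. ∎

## The General Network

We allow a much wider class of competitors than the general network of [1].

An *activation of order $\ell$* is the last member of a chain $g_1,\dots,g_\ell:\mathbb R\to\mathbb R$ of the following kind. There are finitely many break points, and on each remaining open interval

$$g_i'(s)=P_i\big(s,g_1(s),\dots,g_i(s)\big).$$

Here $P_i$ is a polynomial in the $g$'s whose coefficients are rational functions of $s$ without poles in the interval, and it may change from one interval to the next. These are piecewise Pfaffian functions. The logistic function, tanh, arctan, exp, log and SiLU have order one. Softplus, erf and GELU have order two.

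An *architecture* has an input $\mathbf x$ in a bounded open box $X\subset\mathbb R^d$, a parameter $\theta\in\mathbb R^p$, and a finite list of *blocks*. A block does three things.

1. It introduces $k\ge0$ real unknowns, called its *wires*.
2. It performs finitely many operations. Each applies an activation or a semialgebraic function to inputs, parameters, wires or earlier results, including those of earlier blocks.
3. It imposes a semialgebraic condition on these values, for example that $k$ of the results equal the $k$ wires.

The number of *units* of a block is the sum of the orders of the activations it evaluates. Semialgebraic operations, such as sums, products, quotients, roots, ReLU and comparisons, are not counted. A parameter is *admissible* if, for every $\mathbf x\in X$, each block in turn has exactly one solution. One of the results is the output $G_\theta(\mathbf x)$, a definable function.

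A group of $m$ sigmoid neurons is a block with $m$ units. An equilibrium layer with a state of dimension $k$ is a block with $k$ wires, whatever the size of its cell. A feedforward network, even with attention and normalization, is a block with no wires.

*Theorem 1:* Let the teacher have $n\ge2$ neurons, generic $\mathbf W,\mathbf V$, and $\mathbf c\ne0$. Consider an architecture with $p$ parameters in which every block has fewer than $n$ units or fewer than $\lfloor n/2\rfloor$ wires. For every $N$ and almost every $(\mathbf x^1,\dots,\mathbf x^N)\in X^N$, there is an $\varepsilon>0$ such that no admissible $\theta$ satisfies

$$|G_\theta(\mathbf x^a)-F(\mathbf x^a)|\le\varepsilon$$

for more than $p$ indices $a$.

In particular, the squared training error has a positive infimum as soon as $N>p$. The proof uses three more lemmas. Lemmas 3 and 4 are derived in the Appendix. The case $\beta=1$ is included for the next Section.

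*Lemma 3:* Let $\theta(\epsilon)$, $\epsilon>0$, be a definable curve of admissible parameters, and let $\mathbf x(t)$ be a nonconstant definable curve in $X$. Suppose that one of the following holds for all small $t>0$.

- ($\beta=0$) The curve is $\mathbf x(t)=\mathbf x^0+t\boldsymbol\xi$, and $G_{\theta(\epsilon)}(\mathbf x(t))\to F(\mathbf x(t))$ as $\epsilon\to0$.
- ($\beta=1$) We have $d=2$, $F(\mathbf x(t))$ is constant, and $\mathbf x(t)$ is the limit of definable points $\mathbf x(t,\epsilon)$ on the boundary in $X$ of $\{G_{\theta(\epsilon)}>0\}$.

Then there are real closed fields $L_0\subseteq\dots\subseteq L_q$ between $\mathbb R(\mathbf x)$ and $\mathcal H$. Their steps are divided into consecutive stretches, one for each block, so that:

(i) $\mathrm{td}(L_0/\mathbb R)\le1+\beta$. Each step has transcendence degree at most one, and the stretch of a block with $\ell$ units has total transcendence degree at most $\ell$.

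(ii) The fields in the stretch of a block with $k$ wires depend on $1+\beta+k$ variables. Those at its two ends depend on $1+\beta$ variables.

(iii) $L_q$ depends on one variable and contains $\mathbf c^T\mathbf y$.

*Lemma 4:* Let $A_\theta$ be a definable family of subsets of a bounded region, indexed by a subset of $\mathbb R^p$. Let $\gamma$ be a definable map from an open box $T$ into the same space. Then one of the following holds.

(a) For almost every $(t^0,\dots,t^p)\in T^{p+1}$, we have $\inf_\theta\max_a\operatorname{dist}(\gamma(t^a),A_\theta)>0$.

(b) There are a ball $T'\subseteq T$ and a definable curve $\theta(\epsilon)$ such that $\operatorname{dist}(\gamma(t),A_{\theta(\epsilon)})<\epsilon$ for all $t\in T'$.

*Lemma 5:* Let the teacher and the curve be as in Lemma 2, with $\mathbf c\ne0$ and $n'=n-\beta\ge2$. If a tower as in Lemma 3 has $r(L_0)\ne0$, then some block has at least $n'$ units and at least $\lfloor n'/2\rfloor$ wires.

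*Proof:* Let $L$ be a field of the tower that depends on $1+\beta+k$ variables, and put $j=j(L)$. Lemmas 1 and 2 give

$$n'-j-k\le r(L^\sharp)\le\max(0,\,n'-2j). \tag{3}$$

Consequently

$$j(L)\le k\qquad\text{or}\qquad j(L)\ge n'-k. \tag{4}$$

At the ends of the stretches we may take $k=0$. If $j=0$, then (3) gives $r(L)\ge n'$. If $j\ge n'$, then Lemma 2 with $j_1=0$ gives $r(L)=0$, and so $j=n$.

The field $L_0$ is of the first kind by assumption. The field $L_q$ is of the second kind. Otherwise Lemma 1 with $e=1$ would give $r(L_q)=n$, although $\mathbf c^T\mathbf y\in L_q$. So the stretch of some block begins with $j=0$, $r\ge n'$ and ends with $j=n$, $r=0$. By (i), this block has at least $n'$ units.

Suppose that it has $k$ wires, with $2k+2\le n'$. Let $L\subseteq L^+$ be a step in its stretch with $j=j(L)\le k$. The compositum $L^+L^\sharp$ has transcendence degree at most one over $L^\sharp$. By (3), and by Lemma 2 with $j_1=j$ and $j_2=j(L^+)$,

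$$1\le n'-j-k-1\le r(L^+L^\sharp)\le n'-j-j(L^+).$$

Thus $j(L^+)\le k+1<n'-k$, and (4) forces $j(L^+)\le k$. By induction $j$ never exceeds $k$ in this stretch. This is impossible, since it ends at $n$. ∎

*Proof of Theorem 1:* Apply Lemma 4 with $\gamma(\mathbf x)=(\mathbf x,0)$, taking for $A_\theta$ the graph over $X$ of the error $\min(1,|G_\theta-F|)$. Alternative (a), applied to every set of $p+1$ examples, gives the theorem.

Suppose that (b) holds. Let $h(\mathbf x)$ be the limit of the error at $\mathbf x$ along $\theta(\epsilon)$, which exists by o-minimality. If $h$ were positive on a ball in $T'$, it would exceed some $2\eta>0$ on a smaller ball. Choose definably $\epsilon_0(\mathbf x)>0$ so that the error exceeds $\eta$ for $\epsilon<\epsilon_0(\mathbf x)$. On a still smaller closed ball, $\epsilon_0$ is continuous and hence bounded away from zero. This contradicts (b) at the center. Therefore $h$ vanishes on a ball.

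Take a segment in this ball parallel to the first axis. For $\mathbf m\in\mathbb Z^n\setminus\{0\}$, the first entry of $\mathbf m^T\mathbf V$ is nonzero by genericity. Since $\mathbf u=\mathbf{Vx}+O(1)$, the analytic function $\mathbf m^T\mathbf u$ is unbounded on the whole line, and so is nonconstant on the segment.

Lemma 3 applies with $\beta=0$. By (2), $L_0$ cannot contain both $u_1$ and $E_1$, so $r(L_0)\neq0$. Lemma 5 now contradicts the assumption on the blocks. ∎

The number $p$ cannot be lowered, since a polynomial with $p$ coefficients interpolates $p$ generic examples. The bounds on the blocks are also nearly attained. Split the neurons into the first $k=\lceil n/2\rceil$ and the remaining $n-k$. Take $u_1,\dots,u_k$ as wires and compute $y_1,\dots,y_k$. By genericity, the first $n-k$ linear equations in (1) determine $y_{k+1},\dots,y_n$. The last $n-k$ equations then give $u_{k+1},\dots,u_n$. Impose the unused equations of (1) as the condition.

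This familiar elimination yields a block with exactly one solution, $n$ units and $\lceil n/2\rceil$ wires, and it computes $F$. So both thresholds are exact for even $n$. Taking $n=2k+2$, we see that one block with $k+1$ wires computes a function that no fixed stack of blocks with $k$ wires can approximate arbitrarily well.

The bound on units extends to sparse connections, to rational weights, and to teachers that consist of several groups.

*Theorem 2:* Let the teacher have arbitrary real weights. Suppose that no $u_i$ is constant and that no two neurons satisfy $u_i\equiv\pm u_l$. Let $B$ be a strongly connected set of neurons from which a neuron with $c_i\neq0$ can be reached, and let the weight matrix $\mathbf W_B$ within $B$ have rank $\rho\ge2$. Then the conclusion of Theorem 1 holds for every architecture in which each block has no wires or fewer than $\rho$ units.

*Proof:* If the conclusion fails, the preceding proof gives a ball on which $G_{\theta(\epsilon)}\to F$. Choose a segment in it on which the assumptions on the $u_i$ remain true, and apply Lemma 3 with $\beta=0$. Keep the ends of all stretches, and all fields in the stretches of blocks without wires. Every remaining field depends on one variable, and every step has transcendence degree less than $\rho$.

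Let $L$ be one of these fields, and put $S=\{i:y_i\notin L\}$ and $r=r(L)$. Since $L$ is real closed, a basis of $\Lambda(L)$ extends to a basis of $\mathbb Z^n$. By Lemma 1 there are $r$ additional basis vectors, and the corresponding monomials $Z_1,\dots,Z_r$ are algebraically independent over $L$. Thus

$$E_i=\kappa_iZ^{\nu_i},\qquad 0<\kappa_i\in L,\quad \nu_i\in\mathbb Z^r,$$

and $\nu_i\ne0$ exactly for $i\in S$. We claim that, for real $\mathbf a$,

$$\mathbf a^T\mathbf y\in L\quad\Longrightarrow\quad a_i=0\ \text{ for all } i\in S. \tag{5}$$

The hypothesis is an identity of rational functions in $Z$. Choose an integer vector $\mathbf g$ such that $\nu\mapsto\mathbf g^T\nu$ is injective on $\{0,\pm\nu_1,\dots,\pm\nu_n\}$. Evaluate the coefficients of the identity at a small $t$, and substitute $Z_l=e^{g_ls}$. We find that $\sum_{i\in S}a_if(k_is+\alpha_i)$ is constant in $s$, where $k_i\ne0$ and the pairs $(k_i,\alpha_i)$ are distinct up to sign. Such sigmoids and the constant function are linearly independent [8], which proves (5).

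For $\mathbf m\in\Lambda(L)$, Lemma 1 gives $\mathbf m^T\mathbf u\in L$, and so $\mathbf m^T\mathbf{Wy}\in L$. By (5),

$$(\mathbf m^T\mathbf W)_i=0\qquad\text{for }\mathbf m\in\Lambda(L),\ i\in S. \tag{6}$$

Taking for $\mathbf m$ the unit vector of a neuron outside $S$, we see that no connection leaves $S$. Hence $B$ is contained in $S$ or is disjoint from it. In the first case, (6) shows that the vectors of $\Lambda(L)$ supported in $B$ lie in the left kernel of $\mathbf W_B$. The $\nu_i$, $i\in B$, then have rank at least $\rho$. So the $y_i$, $i\in B$, have transcendence degree at least $\rho$ over $L$.

For $L_0$, the set $S$ contains every neuron. Indeed, a neuron outside $S$ receives no connection from $S$, so its $u_i$ and $E_i$ would both lie in $L_0$, contrary to (2). For $L_q$, (5) shows that $\mathbf c$ vanishes on $S$, so $B$ is disjoint from $S$. The step at which $B$ leaves $S$ has transcendence degree at least $\rho$, a contradiction. ∎

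For example, take one input and a directed ring of $n\ge2$ neurons, with ring weights $1/n$, input weights $1,\dots,n$ and output $y_1$. Any imitation needs a loop with $n$ units. One wire suffices here, so the bound on wires in Theorem 1 does need an assumption on the connections.

## Pattern Recognition Example

We return to the classification of planar patterns. The teacher assigns a class by testing $F(\mathbf x)>c_0$, and the competitor by testing $G_\theta(\mathbf x)>0$.

*Theorem 3:* Let $d=2$ and $n\ge3$, and let $\mathbf W,\mathbf V,\mathbf c$ be generic. The following holds for all but countably many $c_0$ in the interval $F(X)$. Take any $N$ and any finite set of architectures in which every block has fewer than $n-1$ units or fewer than $\lfloor(n-1)/2\rfloor$ wires. There are $2N$ rational patterns in $X$, $N$ from each class, such that any of these architectures with $p$ parameters misclassifies at least $N-p$ of them, for every admissible $\theta$.

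*Proof:* By genericity, $F$ has different limits at the two ends of the first axis. Being analytic, it is nonconstant on $X$. For each nonzero $\mathbf m\in\mathbb Z^n$, the zero set of $\mathbf m^T\mathbf u$ is definable of dimension at most one, so it shares an arc with only finitely many level sets of $F$. Exclude these levels, and the finitely many critical values of $F$. A remaining level set contains an analytic arc $\gamma(t)$ in $X$, which we parametrize by one coordinate.

Fix an architecture. Let $A_\theta$ be the boundary in $X$ of $\{G_\theta>0\}$, and apply Lemma 4. Suppose that (b) holds. After a shift of $t$, definable choice gives the points $\mathbf x(t,\epsilon)$ required by Lemma 3 with $\beta=1$.

We check that $r(L_0)\ne0$. Otherwise all $u_i$ and $E_i$ lie in a field of transcendence degree at most two. By (2), $u_i=k_iv+\alpha_i$ for one germ $v$, rational $k_i$ and real $\alpha_i$. Since $\mathbf V$ has rank two, $\mathbf u$ is not constant on the arc. So $v$ is nonconstant and some $k_i\ne0$. The analytic function $\sum c_if(k_is+\alpha_i)$ then equals $c_0$ on an interval, and hence for all $s$. Comparing its limits at $\pm\infty$ gives $\sum c_i\operatorname{sign}k_i=0$, contrary to genericity.

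Lemma 5 now contradicts the assumption on the blocks. So (a) holds for each architecture. We can therefore choose $N$ points on the arc, and small disjoint discs in $X$ around them, so that the boundary produced by an architecture with $p$ parameters never meets more than $p$ discs. Choose in each disc one rational pattern of each class. In a disc that the boundary does not meet, both patterns receive the same label. ∎

For a concrete teacher, take $n=3$ and $\mathbf b=0$. Let the eighteen entries of $\mathbf W,\mathbf V,\mathbf c$ be the square roots of the first eighteen primes, divided by ten. Then $\sum w_{ij}^2<16$, so the group converges to its equilibrium from every initial state [1]. Fix $c_0$ as in Theorem 3.

Over a finite list of activations there are only finitely many feedforward architectures with fewer than $N$ weights, counting one threshold for each neuron. Hence, for every $N$, these same three neurons classify without error a set of $2N$ patterns on which every such feedforward network with $p$ weights has error rate at least

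$$\frac12-\frac{p}{2N},$$

whatever its depth and the magnitude of its weights.

## Conclusion

When arbitrary accuracy is required, the size of a loop is a resource that neither depth nor a cascade of smaller loops can replace. A generic group of $n$ logistic neurons requires one loop with $n$ units and $\lfloor n/2\rfloor$ wires. An architecture of the class considered that lacks such a loop fits no more random examples than it has parameters. On patterns close enough to the decision boundary, the advantage of three feedback neurons over feedforward networks is unbounded. We have not closed the gap of one wire for odd $n$, and the proofs give no numerical bound on the tolerance or the margin.

## Appendix

**Germs in two variables.** Call a set $\{0<t<t_0,\ 0<\epsilon<\eta(t)\}$ a *thin region* if $\eta$ is positive, continuous and definable. By cell decomposition, every definable subset of the plane contains or misses a thin region, and every definable function is $C^2$ on one.

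The germs of definable functions on thin regions form a real closed field $\mathcal G$, with derivation $\partial=\partial/\partial t$. A semialgebraic condition holds for germs exactly when it holds pointwise on a thin region. Let $C$ be the real closed subfield of germs that depend only on $\epsilon$.

The germs for which $\bar h(t)=\lim_{\epsilon\to0}h(t,\epsilon)$ is finite for all small $t$ form a convex valuation ring $\mathcal O$ with residue field $\mathcal H$. For $h\in\mathcal O$,

$$\partial h\in\mathcal O\qquad\text{and}\qquad\overline{\partial h}=\partial\bar h. \tag{A-1}$$

To see this, subtract $\bar h$ and assume $\bar h=0$. On a thin region $\partial^2h$ has constant sign. For fixed $t$ and small $\epsilon$, the function $h(\cdot,\epsilon)$ is thus convex or concave on a fixed interval around $t$. Its derivative at $t$ lies between two difference quotients, and both tend to zero.

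For a real closed field $K$ with $C\subseteq K\subseteq\mathcal G$, let $\bar K\subseteq\mathcal H$ be its residue field. It is real closed, and $\bar C=\mathbb R$. For $K\subseteq K'$,

$$\mathrm{td}(\bar K'/\bar K)\le\mathrm{td}(K'/K). \tag{A-2}$$

Indeed, a polynomial relation among elements of $\mathcal O$ can be divided by its coefficient of largest absolute value and then reduced.

**Passage to the limit.** We show that if $K$ depends on $e$ variables, so does $\bar K$. Let $\mathcal O_K=K\cap\mathcal O$, with maximal ideal $\mathfrak m$. For $h\in K$, let $dh$ be the linear form $\delta\mapsto\delta h$ on $\mathfrak L$. Let $M$ be the $\mathcal O_K$-module generated by the $dh$ with $h\in\mathcal O_K$.

Any $e+1$ elements of $M$ satisfy a linear relation over $K$, which can be normalized as above. So $\bar M=M/\mathfrak mM$ has dimension at most $e$ over $\bar K$. Every element of $\mathfrak m$ is $\pm g^2$ with $g\in\mathfrak m$, so $d\mathfrak m\subseteq\mathfrak mM$. Hence $d$ induces a derivation $\bar d:\bar K\to\bar M$.

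Choose $h_i\in\mathcal O_K$ such that the $\bar d\bar h_i$ form a basis of $\bar M$. Define derivations $D_i$ of $\bar K$ by $\bar d\bar h=\sum(D_i\bar h)\,\bar d\bar h_i$. For $h\in\mathcal O_K$ we can write

$$dh=\sum_ia_i\,dh_i+\sum_l\mu_l\,dv_l, \tag{A-3}$$

with $a_i,v_l\in\mathcal O_K$, $\mu_l\in\mathfrak m$ and $\bar a_i=D_i\bar h$. This identity holds on $\mathfrak L$, so it holds with $\partial$ in place of $d$. Reducing it by (A-1) gives $\partial=\sum(\partial\bar h_i)D_i$ on $\bar K$.

It remains to see that the $D_i$ commute. Let $\delta,\delta'\in\mathfrak L$. Evaluate (A-3) at $\delta'$ and apply $\delta$. Subtract the same expression with $\delta,\delta'$ exchanged, and then subtract (A-3) evaluated at $[\delta,\delta']$. The result is

$$\sum_i da_i\wedge dh_i+\sum_l d\mu_l\wedge dv_l=0 .$$

The finitely many forms that occur here generate a torsion-free module over a valuation ring. That module is free, with a basis independent over $K$. So the identity holds in its second exterior power, and we may map it to the second exterior power of $\bar M$. This gives $\sum\bar d\bar a_i\wedge\bar d\bar h_i=0$, which says that $D_lD_i\bar h=D_iD_l\bar h$. The span of the $D_i$ is the required space of derivations.

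**Proof of Lemma 3.** For $\beta=0$, put $\mathbf x(t,\epsilon)=\mathbf x(t)$. Run the architecture on $\mathbf x(t,\epsilon)$ with parameter $\theta(\epsilon)$. Every wire and every result is an element of $\mathcal G$.

Let $K_0$ be the real closure of $C(\mathbf x(t,\epsilon))$ in $\mathcal G$. Its transcendence degree over $C$ is at most $1+\beta$. Adjoin the values one at a time, in the order of the architecture, taking real closures. For an activation applied to $v$, adjoin $g_1(v),\dots,g_\ell(v)$ in turn. A semialgebraic operation does not enlarge the field. Neither does an activation whose argument is identically a break point.

For each field $K$ of this tower, let $\mathfrak L(K)$ consist of the derivations of $K$ that vanish on $C$ and satisfy

$$\delta\big(g_i(v)\big)=P_i\big(v,g_1(v),\dots,g_i(v)\big)\,\delta v \tag{A-4}$$

for all chain values adjoined so far whose argument is not a break point. By these equations, $\delta P_i=Q_i\,\delta v$ for some $Q_i\in K$ independent of $\delta$. The cross terms in a commutator therefore cancel, and $\mathfrak L(K)$ is closed under commutators.

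A derivation over $C$ from $K$ into a larger field is given by arbitrary values on a finite transcendence basis. In these values, the equations (A-4) are linear over $K$. So every solution with values in a larger field is a linear combination of members of $\mathfrak L(K)$. This applies in particular to $\partial$.

We next interpret $\delta\in\mathfrak L(K)$ as a flow. Let $\mathbf z$ be a transcendence basis of $K$ over $C$. It lies in the interior of every semialgebraic set defined over $C$ that contains it. Hence each element of $K$ is the value at $\mathbf z$ of a semialgebraic function over $C$ that is $C^2$ near $\mathbf z$. Every semialgebraic relation among finitely many such functions and their derivatives persists when $\mathbf z$ is varied slightly.

Fix a real point $(t,\epsilon)$ at which the finitely many statements we need are true. The functions representing $\delta\mathbf z$ form a real $C^1$ vector field near $\mathbf z(t,\epsilon)$. Along its flow, the parameter stays fixed, and all semialgebraic operations and conditions represented in $K$ remain valid. The chain values satisfy the differential equations (A-4). By uniqueness of their solutions, they remain equal to the $g_i$ evaluated at the moving argument. Thus, if $K$ is the field at the end of a block, the flow carries a valid run of the blocks so far into valid runs.

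Let $K$ be such a field, or $K_0$. Then

$$\delta\in\mathfrak L(K),\quad\delta\mathbf x=0\quad\Longrightarrow\quad\delta=0. \tag{A-5}$$

Otherwise, choose $(t,\epsilon)$ so that $\delta$ of some adjoined value is nonzero there. The flow would give different runs with the same input and parameter, contrary to admissibility. We draw four consequences.

1. At the ends of the blocks, $\dim\mathfrak L(K)\le1+\beta$, since $\delta$ is determined by its restriction to $K_0$.
2. Inside a block with $k$ wires, $\delta$ is determined by its restriction to the field at the start of the block and by its values on the wires. So the dimension is at most $1+\beta+k$.
3. Suppose that a block with $\ell$ units leads from $K$ to $K'$. The derivations of $K'$ that vanish on $K$ form a space of dimension $\mathrm{td}(K'/K)$. By (A-5), the at most $\ell$ new equations (A-4) have only the zero solution in this space. Hence $\mathrm{td}(K'/K)\le\ell$.
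4. If $\beta=1$, the last field has $\dim\mathfrak L(K)\le1$. Otherwise (A-5) gives $\delta_1,\delta_2$ with $\delta_1\mathbf x=(1,0)$ and $\delta_2\mathbf x=(0,1)$. Composing their flows gives valid runs for all inputs near $\mathbf x(t,\epsilon)$. The sign of the output is a semialgebraic relation, so it is the same in all of them. This is impossible at a boundary point.

Now take for $L_0,\dots,L_q$ the residue fields of the tower. Statements (i) and (ii), and the first part of (iii), follow from these four facts, (A-2) and the passage to the limit. Finally, $\mathbf c^T\mathbf y$ is the residue of the output if $\beta=0$, and is a real constant if $\beta=1$. ∎

**Proof of Lemma 4.** Discard the empty members of the family and take closures. We use the following theorem [20],[21]. The Hausdorff limits of a bounded definable family of nonempty compact sets, indexed by a subset of $\mathbb R^p$, form a definable family $(A'_b)$ that can be indexed by a set of dimension at most $p$.

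Put $T_b=\{t\in T:\gamma(t)\in A'_b\}$. Suppose that some $T_b$ contains a ball. Choose $\theta(\epsilon)$ definably so that $A_{\theta(\epsilon)}$ is at Hausdorff distance less than $\epsilon$ from $A'_b$. This gives (b).

Otherwise every $T_b$ has dimension less than $\dim T$. The union of the sets $T_b^{\,p+1}$ then has dimension at most

$$p+(p+1)(\dim T-1)<(p+1)\dim T,$$

so it has measure zero. If the infimum in (a) vanishes for a tuple, a minimizing sequence of sets has a Hausdorff-convergent subsequence. The tuple then lies in this union. This gives (a). ∎
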